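# A short proof of the Tian–Jiang weak convergence theorem for split variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Jiang combined the CQ algorithm with the extragradient method to find a point $x\in \mathrm{VI}(C,f)$ with $Ax\in\mathrm{Fix}(T)$. Here $C$ is a closed convex subset of a real Hilbert space, $f$ is monotone and $k$-Lipschitz continuous, $A\ne0$ is bounded and linear, and $T$ is nonexpansive. They proved weak convergence when a solution exists and the two step sizes stay in compact subintervals of $(0,1/\|A\|^2)$ and $(0,1/k)$. We give a short, self-contained proof of their theorem under the same hypotheses, including the identification of the limit with the strong limit of the projections of the iterates onto the solution set. The proof writes the solution set as an intersection of $C$ with half-spaces determined by the single monotone mapping $f+A^*(I-T)A$. It uses no averaged mappings, maximal monotone operators or demiclosedness principle.

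**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** split variational inequality; extragradient method; CQ algorithm; weak convergence; monotone mapping; Fejér monotone sequence

## 1 Introduction

Variational inequalities, which go back to Stampacchia [1], give a common form to optimality conditions and equilibrium models. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $f:C\to H_1$. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle f(x^*),v-x^*\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
We write $\mathrm{VI}(C,f)$ for its solution set and $P_C$ for the metric projection onto $C$.

If $f$ is only monotone and Lipschitz continuous, the iteration $x_{n+1}=P_C(x_n-\lambda f(x_n))$ can diverge. In 1976, Korpelevich [2] overcame this with the extragradient method
$$t_n=P_C\bigl(x_n-\lambda f(x_n)\bigr),\qquad x_{n+1}=P_C\bigl(x_n-\lambda f(t_n)\bigr).\tag{1.2}$$

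Split problems involve a second Hilbert space $H_2$, a closed convex set $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$. The split feasibility problem of Censor and Elfving [3] asks for $x^*\in C$ with $Ax^*\in Q$. Byrne [4] treated it by the CQ algorithm
$$x_{n+1}=P_C\bigl(x_n-\gamma A^*(I-P_Q)Ax_n\bigr).\tag{1.3}$$
Censor, Gibali and Reich [5] then introduced the split variational inequality problem (SVIP), which asks for
$$x^*\in\mathrm{VI}(C,f)\quad\text{with}\quad Ax^*\in\mathrm{VI}(Q,g).\tag{1.4}$$
Their CQ-type convergence theorem assumes that $f$ and $g$ are inverse strongly monotone and that $f$ satisfies an additional inequality. In 2017, Tian and Jiang weakened the assumptions on $f$ by alternating steps of the forms (1.3) and (1.2).

**Theorem 1.1** ([6, Theorem 3.1]) *Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. Let $A:H_1\to H_2$ be a nonzero bounded linear operator, $f:C\to H_1$ be monotone and $k$-Lipschitz continuous, and $T:H_2\to H_2$ be nonexpansive. Suppose that*
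$$\Gamma=\{z\in\mathrm{VI}(C,f):Az\in\mathrm{Fix}(T)\}\ne\emptyset.$$
*Take $\{\gamma_n\}\subset[a,b]\subset(0,1/\|A\|^2)$, $\{\lambda_n\}\subset[c,d]\subset(0,1/k)$ and $x_1\in C$, and define*
$$\begin{cases}y_n=P_C(x_n-\gamma_nA^*(I-T)Ax_n),\\ t_n=P_C(y_n-\lambda_nf(y_n)),\\ x_{n+1}=P_C(y_n-\lambda_nf(t_n)).\end{cases}\tag{1.5}$$
*Then $\{x_n\}$ converges weakly to some $z\in\Gamma$, and $z=\lim_{n\to\infty}P_\Gamma x_n$.*

The proof in [6] checks the two conditions defining $\Gamma$ separately. For the fixed point condition it uses the calculus of averaged mappings, a convergent subsequence of $\{\gamma_n\}$, the demiclosedness principle and a description of the fixed points of the CQ step. For the variational inequality it uses the maximal monotonicity of the sum of $f$ and the normal cone of $C$. It ends with Opial's lemma [7] and a lemma of Takahashi and Toyoda [8]. The theory of regular operators of Cegielski, Reich and Zalas [9, 10] offers a more modular approach to iterations of this kind. There too, a demiclosedness-type property must be verified for each factor of the iteration.

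In this paper we prove Theorem 1.1 without separating the two conditions. With $F=f+A^*(I-T)A$, we show that the nonempty set $\Gamma$ satisfies
$$\Gamma=\{w\in C:\langle Fv,v-w\rangle\ge0\ \text{for all }v\in C\}.\tag{1.6}$$
This makes $\Gamma$ visibly closed and convex, and one passage to the limit in a linear inequality places every weak cluster point in $\Gamma$. One further inequality shows that each weak cluster point is the strong limit of $\{P_\Gamma x_n\}$, which gives both conclusions of the theorem.

The ingredients have earlier sources. The two descent estimates are those of [5, Lemma 5.2] and [2], and we obtain both from the Euclidean case of Nemirovski's mirror-prox inequality [11]. Testing a variational inequality along segments is Minty's device [12], and treating a nonexpansive $T$ through the monotonicity of $I-T$ goes back to Browder [13]. Kangtunyakarn and coauthors have replaced families of problems by a single combined problem, both for inverse strongly monotone mappings and for equilibrium problems (see [14] for the latter). Ha et al. [15] showed that monotonicity alone does not justify such a replacement; in our setting, inequality (2.4) below does. Our contribution is the shorter proof organized around (1.6), and every lemma it needs is proved here.

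## 2 Preliminaries

All Hilbert spaces are real. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$.

**Definition 2.1** Let $D$ be a subset of a Hilbert space $H$. A mapping $S:D\to H$ is

(i) *$k$-Lipschitz continuous* ($k>0$) if $\|Sx-Sy\|\le k\|x-y\|$ for all $x,y\in D$, and *nonexpansive* if this holds with $k=1$;

(ii) *monotone* if $\langle Sx-Sy,x-y\rangle\ge0$ for all $x,y\in D$;

(iii) *$\alpha$-inverse strongly monotone* ($\alpha>0$) if $\langle Sx-Sy,x-y\rangle\ge\alpha\|Sx-Sy\|^2$ for all $x,y\in D$.

We use only the following textbook facts [16]. Every bounded sequence has a weakly convergent subsequence, so a bounded sequence with just one weak cluster point converges weakly. A nonempty closed convex set $C$ is weakly closed, $P_C$ is nonexpansive, and $P_Cx$ is the unique point of $C$ satisfying
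$$\langle x-P_Cx,P_Cx-v\rangle\ge0,\quad\forall v\in C.\tag{2.1}$$

The first lemma is the projection estimate of [11].

**Lemma 2.2** *Let $C$ be a nonempty closed convex subset of $H$, let $y,p,q\in H$, and put $t=P_C(y-p)$, $x=P_C(y-q)$. Then, for every $u\in C$,*
$$\|x-u\|^2\le\|y-u\|^2-\|y-t\|^2+\|p-q\|^2-2\langle q,t-u\rangle.\tag{2.2}$$

*Proof* Expanding the squares and applying (2.1) to $t$ and to $x$, we get
$$\begin{aligned}\|y-u\|^2-\|y-t\|^2-\|x-u\|^2&=\|t-x\|^2+2\langle y-t,t-x\rangle+2\langle y-x,x-u\rangle\\&\ge\|t-x\|^2+2\langle p,t-x\rangle+2\langle q,x-u\rangle\\&=\|t-x+p-q\|^2-\|p-q\|^2+2\langle q,t-u\rangle.\end{aligned}$$
Dropping the first term of the last line gives (2.2). $\square$

The statement of the next lemma is known [17, Fact 2.1]. We prove it in one step, using the expansion that underlies Opial's lemma and asymptotic centers (cf. [18, Fact 3.3]).

**Lemma 2.3** *Let $D$ be a nonempty closed convex subset of $H$. Suppose that $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $u\in D$ and all $n$, and that $\omega_w(x_n)\subset D$. Then there is $z\in D$ with $x_n\rightharpoonup z$ and $P_Dx_n\to z$.*

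*Proof* The sequence is bounded, so $\omega_w(x_n)\neq\emptyset$. Take any $w\in\omega_w(x_n)$, and put $\ell=\lim_n\|x_n-w\|^2$ and $p_n=P_Dx_n$. For $m\ge n$,
$$\|x_m-w\|^2+2\langle x_m-w,w-p_n\rangle+\|w-p_n\|^2=\|x_m-p_n\|^2\le\|x_n-p_n\|^2\le\|x_n-w\|^2.$$
Fix $n$ and let $m\to\infty$ along a subsequence with $x_m\rightharpoonup w$. This gives
$$\|w-p_n\|^2\le\|x_n-w\|^2-\ell,$$
so $p_n\to w$. Since $\{p_n\}$ has only one limit, $w$ is the only weak cluster point of $\{x_n\}$, and hence $x_n\rightharpoonup w$. $\square$

Now let $C,A,f,T,\Gamma$ be as in Theorem 1.1, and set
$$R=(I-T)A,\qquad G=A^*R,\qquad F=f+G.\tag{2.3}$$
These mappings are Lipschitz continuous, and $Rx=0$ means that $Ax\in\mathrm{Fix}(T)$. Since $T$ is nonexpansive,
$$\|A(x-y)-(Rx-Ry)\|^2=\|TAx-TAy\|^2\le\|A(x-y)\|^2.$$
Expanding the left side gives
$$2\langle Gx-Gy,x-y\rangle\ge\|Rx-Ry\|^2,\quad\forall x,y\in H_1.\tag{2.4}$$
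Thus $G$ is monotone, and so is $F$ on $C$. If $u\in\Gamma$, then $Ru=0$ and $Gu=0$. By the monotonicity of $f$, (1.1) and (2.4),
$$\langle f(v),v-u\rangle\ge0\quad\text{and}\quad2\langle Gv,v-u\rangle\ge\|Rv\|^2,\qquad\forall u\in\Gamma,\ v\in C.\tag{2.5}$$

**Lemma 2.4** *Let $C,A,f,T$ be as in Theorem 1.1, with $\Gamma\ne\emptyset$. Then (1.6) holds. In particular, $\Gamma$ is closed and convex.*

*Proof* The inclusion $\subset$ follows from (2.5). Conversely, let $w$ belong to the right side of (1.6). Replace $v$ by $w+s(v-w)$ with $s\in(0,1]$, divide by $s$, and let $s\downarrow0$. By the continuity of $F$,
$$\langle Fw,v-w\rangle\ge0,\quad\forall v\in C.\tag{2.6}$$
Choose $u\in\Gamma$. Using (2.5) with $v=w$ and (2.6) with $v=u$, we obtain
$$\|Rw\|^2\le2\langle Fw,w-u\rangle\le0.$$
Hence $Aw\in\mathrm{Fix}(T)$ and $Fw=f(w)$, so (2.6) says that $w\in\mathrm{VI}(C,f)$. $\square$

## 3 Main results

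We now prove Theorem 1.1, keeping the notation (2.3).

**Theorem 3.1** *Under the hypotheses of Theorem 1.1, the set $\Gamma$ is closed and convex, and there is $z\in\Gamma$ such that the sequence generated by (1.5) satisfies $x_n\rightharpoonup z$ and $P_\Gamma x_n\to z$.*

*Proof* Let $u\in\Gamma$. All the points $x_n,y_n,t_n$ lie in $C$. Apply Lemma 2.2 with $(y,p,q)=(x_n,0,\gamma_nGx_n)$, for which $t=x_n$, and then with $(y,p,q)=(y_n,\lambda_nf(y_n),\lambda_nf(t_n))$. By (2.5),
$$\begin{aligned}\|y_n-u\|^2&\le\|x_n-u\|^2+\gamma_n^2\|Gx_n\|^2-\gamma_n\|Rx_n\|^2,\\ \|x_{n+1}-u\|^2&\le\|y_n-u\|^2-\|y_n-t_n\|^2+\lambda_n^2\|f(y_n)-f(t_n)\|^2.\end{aligned}$$
Add these, and use $\|Gx_n\|\le\|A\|\|Rx_n\|$ and the Lipschitz continuity of $f$. With $\delta=\min\{a(1-b\|A\|^2),\,1-d^2k^2\}>0$, we get
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\delta\bigl(\|Rx_n\|^2+\|y_n-t_n\|^2\bigr).\tag{3.1}$$

So $\|x_n-u\|$ is nonincreasing, $\{x_n\}$ is bounded, $Gx_n=A^*Rx_n\to0$ and $y_n-t_n\to0$. Since $\|y_n-x_n\|=\|y_n-P_Cx_n\|\le b\|Gx_n\|$, also $t_n-x_n\to0$. As $f$ and $G$ are Lipschitz continuous and $\lambda_n\ge c$, it follows that
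$$e_n:=Gt_n+f(t_n)-f(y_n)+\frac{y_n-t_n}{\lambda_n}\to0.$$

Let $v\in C$. Since $e_n-Ft_n=(y_n-\lambda_nf(y_n)-t_n)/\lambda_n$, the monotonicity of $F$ and (2.1) give
$$\langle Fv,t_n-v\rangle\le\langle Ft_n,t_n-v\rangle\le\langle e_n,t_n-v\rangle\to0.\tag{3.2}$$
If $x_{n_i}\rightharpoonup w$, then $w\in C$ and $t_{n_i}\rightharpoonup w$, so (3.2) yields $\langle Fv,v-w\rangle\ge0$ for every $v\in C$. By Lemma 2.4, the closed convex set $\Gamma$ therefore contains $\omega_w(x_n)$. Lemma 2.3 with $D=\Gamma$ completes the proof. $\square$

**Remark 3.2**

(i) The mapping $F$ serves only to describe $\Gamma$ and to identify the cluster points. Its Lipschitz constant places no restriction on the step sizes.

(ii) Lemma 2.4 needs $\Gamma\ne\emptyset$. For $C=H_1=H_2=\mathbb R$, $A=I$, $T=0$ and $f(x)=x-1$, the set $\Gamma$ is empty, whereas the right side of (1.6) is $\{1/2\}$.

The result of [6] for SVIP (1.4) follows by the choice of $T$ made there.

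**Theorem 3.3** ([6, Theorem 3.3]) *Let $C,A,f,\{\gamma_n\},\{\lambda_n\},x_1$ be as in Theorem 1.1. Let $Q\subset H_2$ be nonempty, closed and convex, let $g:H_2\to H_2$ be $\alpha$-inverse strongly monotone, and let $\mu\in(0,2\alpha)$. Suppose that the solution set $\Gamma$ of (1.4) is nonempty. Then the sequence generated by (1.5) with $T=P_Q(I-\mu g)$ converges weakly to some $z\in\Gamma$, and $P_\Gamma x_n\to z$.*

*Proof* For $x,y\in H_2$,
$$\|(I-\mu g)x-(I-\mu g)y\|^2\le\|x-y\|^2-\mu(2\alpha-\mu)\|g(x)-g(y)\|^2,\tag{3.3}$$
so $T$ is nonexpansive. By (2.1), $\mathrm{Fix}(T)=\mathrm{VI}(Q,g)$. Now apply Theorem 3.1. $\square$

## 4 Application

The applications in [6, Section 4] come from other choices of $T$, and we collect them in one statement. The published results quoted in this section play no part in the proof of Theorem 3.1.

Let $Q\subset H_2$ be nonempty, closed and convex. Suppose that $\Theta:Q\times Q\to\mathbb R$ satisfies, for all $x,y,v\in Q$:

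(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{s\downarrow0}\Theta(sv+(1-s)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

By [19], for $r>0$ and $x\in H_2$ there is a unique $T_rx\in Q$ with
$$\Theta(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0,\quad\forall y\in Q.$$
Moreover, $T_r$ is nonexpansive, and its fixed point set is $\mathrm{EP}(\Theta)=\{x\in Q:\Theta(x,y)\ge0,\ \forall y\in Q\}$.

For a maximal monotone operator $B$ on $H_2$ and $r>0$, the resolvent $J_r=(I+rB)^{-1}$ is single-valued, everywhere defined and nonexpansive [12, 16]. Finally, the gradient of a differentiable convex function $\phi$ is monotone, and $\arg\min_Q\phi=\mathrm{VI}(Q,\nabla\phi)$ [16].

**Theorem 4.1** *Let $C,A,f,\{\gamma_n\},\{\lambda_n\},x_1$ be as in Theorem 1.1, and let $Q,\Theta,B$ be as above. Choose $T$ and $E\subset H_2$ in one of the following ways:*

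(i) *$T=T_r$ and $E=\mathrm{EP}(\Theta)$, where $r>0$;*

(ii) *$T=J_r$ and $E=B^{-1}0$, where $r>0$;*

(iii) *$T=J_r(I-rg)$ and $E=(B+g)^{-1}0$, where $g:H_2\to H_2$ is $\alpha$-inverse strongly monotone and $r\in(0,2\alpha)$;*

(iv) *$T=P_Q(I-\mu\nabla\phi)$ and $E=\arg\min_Q\phi$, where $\phi:H_2\to\mathbb R$ is convex and differentiable, $\nabla\phi$ is $\alpha$-inverse strongly monotone and $\mu\in(0,2\alpha)$.*

*If $\Gamma=\{z\in\mathrm{VI}(C,f):Az\in E\}$ is nonempty, then the sequence generated by (1.5) converges weakly to some $z\in\Gamma$, and $P_\Gamma x_n\to z$.*

*Proof* In each case $T$ is nonexpansive, by the quoted results and (3.3). Also $\mathrm{Fix}(T)=E$. For (i) this was quoted above, for (ii) and (iii) it follows from the definition of $J_r$, and for (iv) it follows from (2.1). Apply Theorem 3.1. $\square$

If $f=\nabla\psi$ for a differentiable convex function $\psi:H_1\to\mathbb R$ with $k$-Lipschitz gradient, then $\mathrm{VI}(C,f)=\arg\min_C\psi$, and case (iv) is the split minimization result of [6].

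## 5 Conclusion

We have proved the theorem of Tian and Jiang, with its original hypotheses and both of its conclusions, from the basic properties of projections and the weak sequential compactness of bounded sets. The proof simplifies that of [6] in the following ways:

(i) One projection inequality handles both stages of the iteration, so averaged mappings are not needed.

(ii) The description (1.6) replaces the two separate cluster point arguments by the single line (3.2). This removes the demiclosedness principle, maximal monotonicity, the fixed point analysis of the CQ step and the subsequence of step sizes. It also shows that $P_\Gamma$ is well defined.

(iii) One inequality gives the uniqueness of the weak cluster point, the strong convergence of $\{P_\Gamma x_n\}$ and the equality of the two limits.
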